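# DP-PSI with Perfect Receiver Privacy and Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private set intersection (PSI) hides the unmatched elements of two parties. Differentially private PSI (DP-PSI) also protects the matched ones: each element of the receiver is reported with probability $p$ if the sender holds it, and with probability $q$ otherwise. The main theorem of Du et al. gives the receiver $(\epsilon_y,\delta_y)$-DP, but only for large intersections and at a cost in recall. Later protocols remove the size condition. Their privacy still rests on computational assumptions, and their cost per element grows with the security parameter. We give a three-message protocol with the following properties. First, $\epsilon_y=\delta_y=0$ for every intersection size, with no loss of recall. Second, the sender has the optimal $\epsilon_x$ and a negligible $\delta_x$. Both guarantees hold against malicious, computationally unbounded parties. The RSA assumption and random oracles are needed only to show that a semi-honest receiver learns nothing beyond the ideal noisy intersection. Third, for a sender with $n$ elements, the total communication is asymptotically $nD(p\|q)$ bits, where $D$ is the binary Kullback–Leibler divergence. We prove that this is optimal, including the leading constant, among interactive protocols whose information-theoretic parameters $\epsilon_y,\delta_y$ tend to zero.

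***Index terms:*** PSI, differential privacy, communication complexity, polar codes

## I. RSA-Accumulator Based PSI Preliminaries

Let $\lambda$ be the security parameter and $\mathcal P$ the set of primes in $(2^\lambda,2^{\lambda+1})$. An RSA modulus $N<2^\lambda$ is a product of two random primes of about $\lambda/2$ bits. Every $\pi\in\mathcal P$ is coprime to $\varphi(N)$, so each $d\in\mathbb Z_N^*$ has a unique root $d^{1/\pi}$. This root is easy to compute from the factors of $N$. We use the RSA assumption in the form given in [2].

**Definition 1 (RSA assumption).** Given a random RSA modulus $N$, a uniform $\pi\in\mathcal P$ and a uniform $u\in\mathbb Z_N^*$, no polynomial-size adversary computes $u^{1/\pi}$ with non-negligible probability.

Identifiers belong to $\mathcal U=\{0,1\}^\lambda$. The sender holds $X\subseteq\mathcal U$ with $|X|\le n$, where the bound $1\le n\le2^\lambda$ is public. The receiver holds $Y\subseteq\mathcal U$ with $|Y|=m$. We write $I=X\cap Y$, and $\log$ has base two.

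Ateniese, De Cristofaro and Tsudik [4] built PSI from the RSA accumulator [3]. With hash functions $\mathsf H:\mathcal U\to\mathcal P$ and $\mathsf G$, a variant of their protocol runs as follows.

1. The sender publishes $N$. The receiver returns $d=u^{\prod_{y\in Y}\mathsf H(y)}$ for a random $u$.
2. The sender transmits the tags $\mathsf G(x,d^{1/\mathsf H(x)})$ for $x\in X$.
3. The receiver computes the roots belonging to $Y$ from $u$ and compares tags.

This reveals $I$ exactly. The DP-PSI protocol of Du et al. [1], built on Diffie–Hellman, reveals a noisy version of $I$ instead. Its receiver first keeps each element with probability $p_y$, and its sender learns how many of the kept elements match. The main theorem [1, Thm. 11] states that this count is $(\epsilon_y,\delta_y)$-DP with

$$
\epsilon_y=\frac{2\sqrt{\theta\ln(4/\delta_y)}+1}{\theta-\sqrt{\theta\ln(4/\delta_y)}},\qquad
\theta=(1-p_y)|I|-\sqrt{\tfrac{|I|}{8}\ln\tfrac2{\delta_y}},
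\tag{1}
$$

provided that $|I|$ exceeds a threshold. That protocol needs such a condition. When $|I|$ changes from $0$ to $1$, the sender detects a match with probability $p_y$, which forces $\delta_y\ge p_y$. The subsampling also multiplies the recall by $p_y$. We replace (1) by $\epsilon_y=\delta_y=0$ for all inputs, and we determine how much communication this requires.

## II. The Protocol and Its Privacy Definition

**Definition 2 ($(\epsilon,\delta)$-DP, after [5]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in O]\le e^\epsilon\Pr[\mathcal M(X')\in O]+\delta$ for all events $O$ and all neighbors $X,X'$. Neighbors differ by one insertion or deletion in *unbounded* DP, and by one substitution in *bounded* DP.

Fix multiples $0<q<p<1$ of $2^{-\lambda}$. The ideal functionality gives nothing to the sender and gives a set $\mathsf I_{\rm dp}\subseteq Y$ to the receiver. Each $y\in Y$ is included independently, with probability $p$ if $y\in X$ and $q$ otherwise. Put

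$$
\epsilon_x=\max\Big\{\ln\frac pq,\ \ln\frac{1-q}{1-p}\Big\},\qquad
\epsilon_x'=\ln\frac{p(1-q)}{q(1-p)},
$$

$$
D=D(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
$$

The ideal output is $\epsilon_x$-DP in the unbounded sense. It is $\epsilon_x'$-DP in the bounded sense, because a substitution can change two membership bits. Any output with these error rates and unbounded $(\epsilon,\delta)$-DP satisfies $p\le e^\epsilon q+\delta$ and $1-q\le e^\epsilon(1-p)+\delta$. Thus $\epsilon_x$ is optimal as $\delta\to0$.

### A. The Protocol

Given a slack $\xi\in(0,1]$, let $R$ be the least power of two with $R\ge32\lambda/\xi$. Set

$$
\rho=\frac1R,\quad M=R^6,\quad L=R^{60},\quad t=\rho ML,\quad
B=\Big\lceil\frac{n}{(1-3\rho)t}\Big\rceil,\quad \eta=2^{-R^2}.
$$

Section III-B constructs a filter $(\mathsf{Setup},\mathsf{Enc},\mathsf{Dec})$ for tags of $\ell$ bits, where $\lambda\le\ell\le\operatorname{poly}(R)$. Under public parameters $\mathsf{pp}\leftarrow\mathsf{Setup}$, the encoder maps at most $t$ tags to a short word $w$. The bit $\mathsf{Dec}(w,\tau)$ is a noisy answer to whether $\tau$ was encoded.

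We identify tags with $\mathbb F_{2^\ell}$ and embed $\mathcal U$ in this field. The hash functions are $\mathsf H:\mathcal U\to\mathcal P$ and $\mathsf G:\mathcal U\times\{0,1\}^\lambda\to\mathbb F_{2^\ell}$.

1. The sender generates an RSA modulus $N$ and sends it.
2. The receiver aborts unless $2\le N<2^\lambda$. It draws $u\in\mathbb Z_N^*$ uniformly and sends $d=u^E$, where $E=\prod_{y\in Y}\mathsf H(y)$.
3. The sender aborts unless $d\in\mathbb Z_N^*$. It draws $\mathsf{pp}$ and two uniform polynomials $h_1,h_2$ of degree less than $t$ over $\mathbb F_{2^\ell}$. An identifier $x$ has *bucket* $h_1(x)\bmod B$, reading $h_1(x)$ as an integer, and *tag*
$$\tau_x=\mathsf G\big(x,d^{1/\mathsf H(x)}\big)+h_2(x).$$
For each bucket $b$, the sender encodes the tags of its elements in that bucket as a word $w^{(b)}$. If there are more than $t$ of them, the bucket *overflows* and $w^{(b)}=0$. The sender transmits $\mathsf{pp},h_1,h_2$ and the $B$ words.
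4. For each $y\in Y$, the receiver obtains $\tau_y$ from $d^{1/\mathsf H(y)}=u^{E/\mathsf H(y)}$. It outputs $y$ if $\mathsf{Dec}(w^{(b)},\tau_y)=1$, where $b$ is the bucket of $y$.

*Remark.* The polynomials are drawn after $d$ arrives. They make the tags within a bucket independent for any $\mathsf G$ and any receiver strategy. Sharing one hash function among small buckets is the splitting trick of [9].

In [1, Def. 4], DP is required of an ideal leakage profile and an ideal output, and the real views inherit it computationally. We require DP of the real views themselves.

**Definition 3 (DP-PSI with unconditional privacy).** A protocol has this property if the following hold.

1. *Simulation.* Let the hash functions be programmable random oracles, the parties semi-honest, and $n,m,1/\xi$ polynomial in $\lambda$. There are efficient simulators, given the public parameters, such that
$$\mathsf{Sim}_{\rm send}(X)\equiv\mathsf{view}_{\rm send},\qquad
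\big(\mathsf{Sim}_{\rm recv}(Y,\mathsf I_{\rm dp}),\mathsf I_{\rm dp}\big)\overset c\approx\big(\mathsf{view}_{\rm recv},\mathsf{output}\big).$$
2. *Privacy for $Y$.* For all fixed hash functions and every sender strategy, of any running time, the sender's view is $(\epsilon_y,\delta_y)$-DP in $Y$.
3. *Privacy for $X$.* For all fixed hash functions and every receiver strategy, of any running time, the receiver's view is $(\epsilon_x,\delta_x)$-DP in $X$.

**Theorem 4 (main result).** *The protocol satisfies Definition 3, and only the simulation uses the RSA assumption. For every intersection size:*

1. *The sender's view is independent of $Y$, so $\epsilon_y=\delta_y=0$.*
2. *The receiver's view satisfies unbounded $(\epsilon_x,2^{-\lambda})$-DP and bounded $(\epsilon_x',2^{-\lambda})$-DP.*
3. *For a random $\mathsf G$, the output is within total variation distance $2^{-\lambda}$ of $\mathsf I_{\rm dp}$.*
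4. *The total communication is at most $n(D+\xi)+\operatorname{poly}(\lambda/\xi)$ bits. The expected running time is $(n+m)\operatorname{poly}(\lambda/\xi)$.*

Items 1, 2 and 4 are Theorem 6, Theorem 11 and Lemma 10. Theorem 12 shows that the rate $D$ is optimal. The remaining assertions form the next lemma, which is proved in Appendix A from the results of Section III.

**Lemma 5.** *Item 3 of Theorem 4 holds. Under the RSA assumption, so does the simulation requirement of Definition 3.*

## III. DP Analysis

### A. $\mathcal M_Y$: Privacy for $Y$

Suppose that the sender chooses any integer $2\le N<2^\lambda$, not necessarily an RSA modulus. Every prime factor of $E$ exceeds $\varphi(N)$, so $u\mapsto u^E$ permutes $\mathbb Z_N^*$. The receiver's only message is therefore uniform on $\mathbb Z_N^*$. Its decision to abort depends on $N$ alone. This proves the following.

**Theorem 6.** *For all hash functions and every sender strategy, the sender's view has the same distribution for any two sets $Y,Y'$, even of different sizes.*

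### B. $\mathcal M_X$: Privacy for $X$

The sender now knows nothing about $Y$. Its word must give randomized-response answers for any identifiers, use about $D$ bits per element, and reveal nothing beyond those answers.

Patel et al. [6] obtain randomized response by marking a random subset of the elements and solving one linear equation for each mark. This spends more than $D$ bits per element. We apply their idea after Arıkan's polar transform [7]. Almost every transformed noise bit is nearly uniform or nearly determined, and for such bits marking wastes almost nothing.

**The decoder.** Let $\mathbb V=\mathbb F_2^\lambda$, and let $S$ consist of its first $q2^\lambda$ vectors. Let $\nu$ spread mass $p$ uniformly on $S$ and mass $1-p$ uniformly on its complement. Then $\lambda-H(\nu)=D$, where $H$ is Shannon entropy. In particular $D\le\lambda$.

The polar transform on binary vectors is defined by $\mathsf P_1=\mathrm{id}$ and

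$$
\mathsf P_{2l}(z,z')=(U_1+U_1',\,U_1',\ \dots,\ U_l+U_l',\,U_l'),\qquad U=\mathsf P_l(z),\quad U'=\mathsf P_l(z').
$$

Define $\Phi:\mathbb V^L\to\mathbb F_2^{\lambda L}$ by applying $\mathsf P_L$ to the first bits of the $L$ entries, then to their second bits, and so on, and concatenating the results. The map $\Phi$ is linear and invertible.

A tag is a triple $\tau=(j,a,g)$. It consists of a *cell* $j\in[M]\times[L]$, a vector $a\in\mathbb F_2^{r_0}$ with $r_0=3\rho t$, and a *mask* $g\in\mathbb V$. The parameters $\mathsf{pp}$ are matrices $A_i\in\mathbb F_2^{M\times r_i}$ for $1\le i\le\lambda L$. A word is

$$
w=(W_0,w_1,\dots,w_{\lambda L}),\qquad W_0\in\mathbb F_2^{\lambda\times r_0},\quad w_i\in\mathbb F_2^{r_i}.
$$

It determines an array $c=c(w)\in\mathbb V^{M\times L}$ whose $k$th row $c[k]$ satisfies $\Phi(c[k])_i=(A_iw_i)_k$. We set

$$
\mathsf{Dec}(w,\tau)=\mathbb 1\big[g+W_0a+c_j(w)\in S\big].
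\tag{2}
$$

**The target noise.** Given tags $(j_x,a_x,g_x)$ for $x\in[t]$, call a cell *empty*, *single* or *crowded* if it holds zero, one or several tags. This is the cell's *state*. Let $C$ index the tags in crowded cells.

The *target law* of an array $v\in\mathbb V^{M\times L}$ has independent entries. They are uniform in empty cells, distributed as $\nu$ in single cells, and zero in crowded cells. Under this law, define the bias

$$
\beta_{k,i}=\mathbb E\big[(-1)^{\Phi(v[k])_i}\ \big|\ \Phi(v[k])_{<i}=\sigma_{k,<i}\big].
$$

It depends on the states in row $k$ and on the earlier bits $\sigma_{k,<i}$. The *favored bit* is $0$ if $\beta_{k,i}\ge0$, and $1$ otherwise.

> **Algorithm 1: proxy sampler.** The input is the cells of $t$ tags.
>
> 1. For $i=1,\dots,\lambda L$, and independently for each row $k$, put $k$ in $F_i$ with probability $|\beta_{k,i}|$. Let $\sigma_{k,i}$ be the favored bit if $k\in F_i$, and a uniform bit otherwise.
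> 2. Return the sets $F_i$ and the array $v$ with $\Phi(v[k])=\sigma_k$.

Each bit has conditional bias $\beta_{k,i}$, so $v$ has the target law.

The algorithm $\mathsf{Setup}$ runs Algorithm 1 on $t$ independent uniform cells, obtaining sets $F_i'$, and puts $r_i=|F_i'|+3\rho^2M$. It fixes an integer budget between $t(D+8.5\lambda\rho)$ and $t(D+9\lambda\rho)$. If the word length $\lambda r_0+\sum_{i\ge1}r_i$ exceeds this budget, it resets $r_i=0$ for all $i\ge1$. It then draws the matrices $A_i$ uniformly.

> **Algorithm 2: $\mathsf{Enc}$.** The input is $\mathsf{pp}$ and at most $t$ tags.
>
> 1. Add independent uniform tags until there are $t$.
> 2. Draw a uniform $f_j\in\mathbb V$ for each cell that is not single. Draw $z_x\sim\nu$ for each $x\in C$.
> 3. Fail if the vectors $(a_x)_{x\in C}$ are linearly dependent. Otherwise draw $W_0$ uniformly subject to $W_0a_x=g_x+z_x+f_{j_x}$ for all $x\in C$.
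> 4. For each $x\notin C$, put $f_{j_x}=g_x+W_0a_x$.
> 5. For $i=1,\dots,\lambda L$:
>    - Put each row $k$ in $F_i$ independently with probability $|\beta_{k,i}|$.
>    - Fail if the rows of $A_i$ indexed by $F_i$ are linearly dependent.
>    - Writing $\sigma_{k,i}=\Phi(f[k])_i+(A_iw_i)_k$ for all $k$, draw $w_i$ uniformly subject to $\sigma_{k,i}$ being favored for every $k\in F_i$.
> 6. Return $w$. On failure, return the zero word.

A bit of bias $\pm1$ is always marked. Hence every prefix $\sigma_{k,<i}$ that arises has positive probability under the target law, and all the biases are defined.

The analysis has three steps. We first replace the encoder by a proxy in which $w$ is uniform. We then bound the number of marks. Finally, we bound the probability of failure and deduce privacy.

*First Step.* Fix $\mathsf{pp}$ and the pairs $(j_x,a_x)$ of $t$ tags. The *real experiment* draws uniform masks and runs Algorithm 2. The *proxy experiment* independently draws a uniform word $w$, a pair $(F,v)$ from Algorithm 1, and $z_x\sim\nu$ for $x\in C$. It puts $z_x=v_{j_x}$ for $x\notin C$ and defines

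$$
g_x=z_x+W_0a_x+c_{j_x}(w)\qquad(x\in[t]).
\tag{3}
$$

We say that the proxy *fails* if one of the linear dependences tested in Algorithm 2 occurs. Appendix B proves the following.

**Lemma 7.** *The total variation distance between the real and proxy laws of $(w,g_1,\dots,g_t)$ is at most the probability that the proxy fails.*

*Second Step.* Each mark costs one bit of $w$, so we need the sum of the absolute biases. Appendix C bounds it with the potential function of Guruswami and Xia [8].

**Lemma 8.** *Let $(\zeta_j,\Sigma_j)$, $j\in[L]$, be i.i.d. finitely valued pairs with $\zeta_j\in\mathbb F_2$. Let $U=\mathsf P_L(\zeta)$ and $\beta_i=\mathbb E[(-1)^{U_i}\mid\Sigma_1,\dots,\Sigma_L,U_{<i}]$. Then*

$$
\frac1L\sum_{i=1}^L\mathbb E|\beta_i|\le1-H(\zeta_1\mid\Sigma_1)+L^{-1/30}.
$$

*Third Step.* Define the *planted law* of $(\mathsf{pp},w,\tau_1,\dots,\tau_s)$ as follows. Draw $\mathsf{pp}\leftarrow\mathsf{Setup}$ and a uniform word $w$. Then draw the tags independently, each with density

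$$
\Lambda(w,\tau)=\begin{cases}p/q,&\mathsf{Dec}(w,\tau)=1,\\ (1-p)/(1-q),&\mathsf{Dec}(w,\tau)=0\end{cases}
\tag{4}
$$

relative to a uniform tag. The next two lemmas are proved in Appendices D and E.

**Lemma 9.** *The filter runs in expected time $\operatorname{poly}(R)$, and its words have at most $t(D+9\lambda\rho)$ bits. Moreover:*

1. *For all $\mathsf{pp}$ and $w$, exactly a fraction $q$ of the tags decode to $1$. A uniform tag with a prescribed decoded bit can be sampled in time $\operatorname{poly}(R)$.*
2. *If $s\le t$ independent uniform tags are encoded, then $(\mathsf{pp},w,\tau_1,\dots,\tau_s)$ is within total variation distance $\eta$ of the planted law.*

**Lemma 10.** *For every $X$, the probability that some bucket overflows is at most $\eta$. The protocol meets the communication and time bounds of Theorem 4.*

Under the planted law, inserting an element multiplies the probability of every outcome by a single factor (4). This is the likelihood ratio of randomized response, so the compression does not increase $\epsilon_x$. Appendix F gives the details.

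**Theorem 11.** *For all hash functions and every receiver strategy, the receiver's view satisfies unbounded $(\epsilon_x,2^{-\lambda})$-DP and bounded $(\epsilon_x',2^{-\lambda})$-DP in $X$.*

### C. Optimality of the Communication

We now consider arbitrary finite two-party protocols with prefix-free transcripts and any number of rounds. They may use private coins and free shared randomness, such as random oracles. Views include the shared randomness. DP is required only of honest executions, but in the information-theoretic sense of Definition 2.

Call a protocol *$(p,q)$-accurate* if each $y\in Y$ is output with probability at least $p$ when $y\in X$, and at most $q$ otherwise. Guo and Li [10] showed that static filters with these error rates need asymptotically $D$ bits per key. The next theorem, proved in Appendix G, extends their bound to interaction with a receiver who may leak a limited amount about $Y$.

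**Theorem 12.** *Let a protocol for $|X|=n$ and $|Y|=m\ge1$ be $(p,q)$-accurate, and let the sender's view satisfy bounded $(\epsilon_y,\delta_y)$-DP in $Y$. Put $K=\lfloor(|\mathcal U|-m)/n\rfloor$. If $K\ge1$ and $p-\delta_y>q+\delta_y+1/K$, then on some input the expected number of bits communicated is at least*

$$
e^{-\epsilon_y}\,n\,D\big(p-\delta_y\ \big\|\ q+\delta_y+1/K\big).
$$

Fix $p,q$, take $\xi=1/\lambda$, and let $n,m$ be polynomial in $\lambda$, with $n$ at least a sufficiently large fixed power of $\lambda$. By Theorems 4 and 12, the optimal communication for accuracy $(p-o(1),q+o(1))$ and $\epsilon_y,\delta_y=o(1)$ is

$$
\big(D(p\|q)+o(1)\big)\,n\ \text{ bits}.
$$

Theorem 12 assumes no privacy for the sender. To first order, therefore, sender privacy and the hiding of unmatched elements cost no communication.

Theorem 4 allows negligible errors in accuracy and in sender privacy. Appendix H shows that they cannot both be removed at this communication cost.

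**Proposition 13.** *Let $p+q=1$. Suppose that a protocol for $|X|\le n$ and $|Y|=1$ is $(p,q)$-accurate, $(0,0)$-DP in $Y$, and unbounded $(\epsilon_x,0)$-DP in $X$. Then its worst-case communication is at least $\log\binom{|\mathcal U|}{\lfloor n/2\rfloor}$ bits.*

## IV. Evaluations

Our comparison is analytical. Case et al. [11] protect intersection cardinalities of any size by padding with dummy elements. Kacsmar et al. [12] compute a noisy intersection under homomorphic encryption. Peng et al. [13] give more efficient protocols, one from circuit PSI and one from reverse membership tests with padding. The circuit-based protocols already hide the cardinality from an efficient sender. Theorem 4 goes beyond them by making both DP guarantees unconditional and by attaining the optimal communication for such guarantees.

| Protocol | Sender's information about $Y$ | DP for both parties holds against | Bits per element |
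|---|---|---|---|
| Du et al. [1] | Noisy cardinality, DP only for large intersections | Efficient parties | Grow with $\lambda$ |
| Padding [11], [13] | DP cardinality | Efficient parties | Grow with $\lambda$ |
| Circuit-based [12], [13] | Its size | Efficient parties | Grow with $\lambda$ |
| Theorem 4 | None | Unbounded malicious parties | $D+o(1)$ |

The closest work on the filter is that of Patel et al. [6]. For $p=1-q=e^\epsilon/(1+e^\epsilon)$, they state an $(\epsilon,\delta)$-DP set representation of $1.05\,n\epsilon\log e$ bits, and a lower bound within a constant factor. Their representation can be queried on every identifier, so it does not by itself hide unmatched elements. They also state a pure-DP variant with $n\epsilon\log e$ bits. By Proposition 13, such a length at exactly this error requires a restriction on the universe. For these $p,q$, our rate is $D=\epsilon\tanh(\epsilon/2)\log e$, which is quadratic rather than linear in small $\epsilon$.

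| Leading-order bits per element | $\epsilon=0.5$ | $\epsilon=1$ | $\epsilon=3$ |
|---|---|---|---|
| Bound stated in [6], set representation only | 0.76 | 1.51 | 4.54 |
| Theorem 4, entire protocol | 0.18 | 0.67 | 3.92 |

Guo and Li [10] attain the rate $D$ with a filter that is found by exhaustive search and has no privacy guarantee. The methods of [16], [17] compress DP mechanisms, including randomized response on sparse vectors, at some increase in $\epsilon$. Polar codes have been used for soft covering [14] and channel simulation [15]. Applying an outer code to each polarized coordinate is a form of generalized concatenation [20].

Our result has three limitations. The additive term $\operatorname{poly}(\lambda/\xi)$ has high degree, so the communication gain is asymptotic and we claim no practical speedup. As in [1], the simulation covers semi-honest parties, and the sender's view is simulated separately from the receiver's output; our sender knows the noise it adds. Finally, since $|Y|$ is hidden, a malicious receiver can enlarge its set. Against such a receiver, the protection for $X$ is that of Theorem 11.

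## Appendix

### A. Proof of Lemma 5

The sender's simulator runs the honest sender on a uniform $d\in\mathbb Z_N^*$. By Section III-A, this simulation is perfect.

The receiver's view consists of $Y,N,u$ and the last message. Its simulator samples $N,u,\mathsf H,\mathsf{pp},h_1,h_2$ honestly and draws uniform words $w^{(b)}$. For each $y\in Y$, it draws a uniform tag $\tau_y$ subject to decoding to $\mathbb 1[y\in\mathsf I_{\rm dp}]$ in the bucket of $y$. It programs

$$
\mathsf G\big(y,u^{E/\mathsf H(y)}\big)=\tau_y+h_2(y)
$$

and answers all other oracle queries at random. We compare this with the real execution through two hybrids.

*Hybrid 1.* The sender uses fresh uniform tags for $x\in X\setminus Y$. The output distribution is unchanged. A distinguisher sees the same experiment until it queries $\mathsf G$ at $(x,d^{1/\mathsf H(x)})$ for some $x\in X\setminus Y$. Let $\gamma$ be the probability of such a query in Hybrid 1. If $X\subseteq Y$, then $\gamma=0$.

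Otherwise, note that Hybrid 1 can be run without the factors of $N$. Given an RSA challenge $(N,\pi,u)$, choose $x^*\in X\setminus Y$ uniformly, set $\mathsf H(x^*)=\pi$, and run the hybrid with this $N$ and $u$. With probability at least $\gamma/n$, some query $(x^*,r)$ satisfies $r^\pi=d$.

Except with probability $m/|\mathcal P|$, the prime $\pi$ does not divide $E$. We then follow Shamir [18] and find integers with $a\pi+a'E=1$. They give

$$
(u^ar^{a'})^\pi=u^{a\pi+a'E}=u.
$$

The challenge is thus solved with probability at least $\gamma/n-m/|\mathcal P|$. Since $|\mathcal P|=\Omega(2^\lambda/\lambda)$, the RSA assumption makes $\gamma$ negligible.

*Hybrid 2.* In Hybrid 1, conditional on $N,u,\mathsf H,h_1,h_2$, the tags of $X\cup Y$ are independent and uniform. The oracle $\mathsf G$ can be generated afterwards from the tags of $Y$.

In every bucket, replace the law of the word and the tags of $X$ by the planted law given $\mathsf{pp}$. The buckets are independent given $\mathsf{pp}$, so their distances add. Averaging over $\mathsf{pp}$ and using Lemmas 9 and 10 bounds the total change by $(B+1)\eta\le2^{-\lambda}$.

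The words are now uniform. Given the words, the decoded bits of the elements of $Y$ are independent, with mean $p$ on $X\cap Y$ and $q$ on $Y\setminus X$. Given its decoded bit, each tag is uniform among the tags with that bit, because (4) depends only on the bit. Hybrid 2 is therefore exactly the simulated experiment, and its output is $\mathsf I_{\rm dp}$. ∎

### B. Proof of Lemma 7

In a real run that does not fail, put $v=f+c(w)$. Then $\Phi(v[k])=\sigma_k$ by linearity. In either experiment, call $(w,(z_x)_{x\in C},v,F)$ the *record*. The record of a nonfailing real run has positive proxy probability. In particular, $v$ vanishes on crowded cells, and lines 3 and 4 of Algorithm 2 give (3).

Conversely, take a nonfailing proxy record. It determines $f=v+c(w)$, and it determines the masks by (3). These values satisfy every equation in Algorithm 2. The record therefore arises from exactly one sequence of real choices, whose probability we now compute.

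There are $t-|C|$ single cells. The masks, the $f_j$ of the other cells, and $W_0$ together contribute

$$
2^{-\lambda t}\cdot2^{-\lambda(ML-t+|C|)}\cdot2^{-\lambda(r_0-|C|)}=2^{-\lambda ML-\lambda r_0}.
$$

The vectors $z_x$ contribute $\prod_{x\in C}\nu(z_x)$. Round $i$ contributes

$$
2^{-(r_i-|F_i|)}\prod_{k\in F_i}|\beta_{k,i}|\prod_{k\notin F_i}(1-|\beta_{k,i}|).
$$

Assigning a factor $2^{-M}$ to each of the $\lambda L$ rounds, the product becomes

$$
2^{-\lambda r_0-\sum_{i\ge1}r_i}\ \prod_{x\in C}\nu(z_x)\ \prod_{i=1}^{\lambda L}\Big(\prod_{k\in F_i}|\beta_{k,i}|\prod_{k\notin F_i}\frac{1-|\beta_{k,i}|}2\Big).
$$

This is the proxy probability of the same record. The two laws of $(w,g)$ thus share a submeasure whose mass is the probability that the proxy does not fail. ∎

### C. Proof of Lemma 8

For a bit with side information, joint law $P$ and conditional bias $\beta$, let

$$
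Z=\mathbb E\sqrt{1-\beta^2}=2\sum_s\sqrt{P(0,s)P(1,s)}.
$$

One step of the transform takes two independent copies. It produces their sum, with parameter $Z^-$, and the second bit given the sum, with parameter $Z^+$. We recall the proofs of the standard relations

$$
Z^+=Z^2,\qquad Z\sqrt{2-Z^2}\le Z^-\le2Z-Z^2.
\tag{5}
$$

First,

$$
Z^+=2\sum_{s,s',o\in\mathbb F_2}\sqrt{P(o,s)P(0,s')\,P(o+1,s)P(1,s')}=Z^2,
$$

where $s,s'$ range over the side information. Next, the sum has bias $\beta\beta'$. With $z=\sqrt{1-\beta^2}$ and $z'=\sqrt{1-\beta'^2}$, this gives $Z^-=\mathbb E\sqrt{z^2+z'^2-z^2z'^2}$. The integrand is convex in each variable, so two applications of Jensen's inequality give the lower bound. The upper bound follows from

$$
(z+z'-zz')^2-(z^2+z'^2-z^2z'^2)=2zz'(1-z)(1-z')\ge0.
$$

Let $\Gamma(Z)=\sqrt{Z(1-Z)}$. We have

$$
1-Z\sqrt{2-Z^2}=\frac{(1-Z^2)^2}{1+Z\sqrt{2-Z^2}}\le(1-Z)(1-Z^2).
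$$

Hence (5) yields $\Gamma(Z^+)\le\sqrt a\,\Gamma(Z)$ and $\Gamma(Z^-)\le\sqrt b\,\Gamma(Z)$, where

$$
a=Z(1+Z),\qquad b=(2-Z)(1-Z^2),\qquad a+b=2-Z^2(1-Z).
$$

**Case 1.** If $0.4\le Z\le0.8$, then $a+b\le1.904$, so $(\sqrt a+\sqrt b)^2\le3.808$.

**Case 2.** Otherwise $|a-1|\ge0.44$. Then $ab\le a(2-a)<0.81$, so $(\sqrt a+\sqrt b)^2\le3.8$.

Since $3.808<4\cdot2^{-1/15}$, each level of the transform multiplies the average of $\Gamma$ by at most $2^{-1/30}$. The final parameters $Z_1,\dots,Z_L$ therefore satisfy $\frac1L\sum_i\Gamma(Z_i)\le\frac12L^{-1/30}$.

Jensen's inequality gives $(\mathbb E|\beta_i|)^2+Z_i^2\le1$. Since $1-Z^2=(1-Z)^2+2\Gamma(Z)^2$, it follows that

$$
\mathbb E|\beta_i|\le1-Z_i+\sqrt2\,\Gamma(Z_i).
$$

The standard bound $h(x)\le2\sqrt{x(1-x)}$ on binary entropy gives $Z_i\ge H(U_i\mid\Sigma_1,\dots,\Sigma_L,U_{<i})$. By the chain rule and the invertibility of $\mathsf P_L$, these entropies sum to $LH(\zeta_1\mid\Sigma_1)$. Averaging over $i$ proves the lemma. ∎

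### D. Proof of Lemma 9

The length bound is enforced by $\mathsf{Setup}$. Item 1 follows from (2): for each $(j,a)$, the masks that decode to $1$ form a translate of $S$.

The biases are computed through the recursion for $\mathsf P_L$. Biases $\beta,\beta'$ give $\beta\beta'$ for the sum. Once the sum is known to be $o$, they give $(\beta'+(-1)^o\beta)/(1+(-1)^o\beta\beta')$ for the second bit. All probabilities in a row have a common denominator of $O(\lambda L)$ bits, so these rationals have $\operatorname{poly}(R)$ bits in lowest terms. The remaining work is Gaussian elimination in dimension $\operatorname{poly}(R)$.

For item 2 it suffices to take $s=t$, because we can marginalize the padding tags. Run the proxy with $\mathsf{pp}\leftarrow\mathsf{Setup}$ and uniform pairs $(j_x,a_x)$. Given these and $w$, the vectors $z_1,\dots,z_t$ are independent with law $\nu$. By (3), each tag has density $2^\lambda\nu(z_x)=\Lambda(w,\tau_x)$. The proxy therefore produces exactly the planted law. By Lemma 7, it remains to bound its failure probability by $\eta$.

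*The number of marks.* Suppose first that the cell counts are independent Poisson variables of mean $\rho$. The rows of Algorithm 1 are then i.i.d., so $|F_i|$ is binomial with parameters $M$ and $T_i=\mathbb E|\beta_{1,i}|$.

Apply Lemma 8 to each of the $\lambda$ bit positions. The side information of a cell is its state together with its earlier bits. A cell is single with probability at most $\rho$ and crowded with probability at most $\rho^2/2$. Since $L^{-1/30}=\rho^2$, the chain rule gives

$$
\sum_iT_i\le L\big(\lambda-H(v_j\mid\text{state of }j)+\lambda\rho^2\big)\le L\big(\rho D+1.5\lambda\rho^2\big).
\tag{6}
$$

By Hoeffding's inequality, $|F_i|$ differs from $MT_i$ by more than $\rho^2M$ with probability at most $2e^{-2\rho^4M}=2e^{-2R^2}$.

Conditioning the total count to equal its mean $t$ recovers the counts of $t$ uniform cells. This event has probability at least $1/(e\sqrt t)$. Hence, except with probability $4e\sqrt t\,\lambda Le^{-2R^2}$, every $|F_i|$ in the proxy and every $|F_i'|$ in $\mathsf{Setup}$ is within $\rho^2M$ of $MT_i$. In that case, (6) gives

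$$
\lambda r_0+\sum_{i\ge1}r_i\le3\lambda\rho t+M\sum_i(T_i+4\rho^2)\le t(D+8.5\lambda\rho).
$$

Thus $\mathsf{Setup}$ does not reset, and $r_i\ge|F_i|+\rho^2M$ for all $i$.

*Crowded cells.* We have $\mathbb E|C|\le t^2/(ML)=\rho t$. Moving one tag changes $|C|$ by at most $2$. McDiarmid's inequality gives $\Pr[|C|>2\rho t]\le e^{-\rho^2t/2}$.

*Linear dependence.* A list of $k$ independent uniform vectors in $\mathbb F_2^r$ is dependent with probability at most $2^{k-r}$. In the proxy, the vectors $a_x$ are independent of $C$. Given their dimensions, the matrices $A_i$ are independent of the sets $F_i$. The failure probability is therefore at most

$$
4e\sqrt t\,\lambda Le^{-2R^2}+\lambda L\,2^{-\rho^2M}+e^{-\rho^2t/2}+2^{-\rho t}.
$$

Here $t=R^{65}$, $\lambda\le R$ and $R\ge32$, so each term is at most $R^{95}e^{-2R^2}$. Since $R^{95}\le2^{R^2}$, the sum is at most $2^{-R^2}=\eta$. ∎

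### E. Proof of Lemma 10

Let $J$ be the number of elements of $X$ in a given bucket. Its mean is at most $n(1/B+2^{-\ell})\le(1-2\rho)t$. Put $s=\rho t$. The values of $h_1$ are $t$-wise independent, so

$$
\Pr[J\ge t]\le\frac{\mathbb E\binom Js}{\binom ts}\le\Big(\frac{(1-2\rho)t}{t-s}\Big)^s\le(1-\rho)^{\rho t}\le e^{-R^{63}}.
$$

A union bound over the $B\le2^\lambda$ buckets gives at most $\eta$.

The objects $N,d,\mathsf{pp},h_1,h_2$ occupy $\operatorname{poly}(R)$ bits. We have $Bt\le(1+4\rho)n+t$ and $D\le\lambda$. The words therefore occupy at most

$$
Bt(D+9\lambda\rho)\le n(D+15\lambda\rho)+\operatorname{poly}(R)\le n(D+\xi)+\operatorname{poly}(R)
$$

bits.

Each bucket and each tag takes expected time $\operatorname{poly}(R)$, apart from the receiver's roots. To obtain these, split $Y$ into halves, raise $u$ to all the primes of one half, and recurse on the other half with the result. Doing this for both halves uses $O(m\log(2m))$ exponentiations in total, and $\log m\le\lambda$. ∎

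### F. Proof of Theorem 11

Everything up to the receipt of $d$ is independent of $X$. Condition on it and on the receiver's coins. If the sender aborts, nothing is revealed. Otherwise the values $\mathsf G(z,d^{1/\mathsf H(z)})$, $z\in\mathcal U$, are constants.

Let $X_1=X_0\cup\{x\}$ with $x\notin X_0$ and $|X_1|\le n$. Let $\mu_0,\mu_1$ be the laws of the last message on these inputs. Fix an $h_1$ for which $X_1$ causes no overflow. By Lemma 10, this excludes probability at most $\eta$.

Let $b$ be the bucket of $x$, and let $X^b$ be the part of $X_1$ in that bucket. Since $|X^b|\le t$, the polynomial $h_2$ makes its tags independent and uniform. Consider

$$
\Omega=\big(\mathsf{pp},\,w^{(b)},\,(\tau_z)_{z\in X^b}\big).
$$

On input $X_1$, Lemma 9 puts $\Omega$ within $\eta$ of the planted law $Q_1$. On input $X_0$, it puts $\Omega$ within $\eta$ of the law $Q_0$ in which the other tags are planted and $\tau_x$ is independent and uniform. Pointwise, $Q_1=\Lambda(w^{(b)},\tau_x)\,Q_0$. Hence

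$$
\frac{1-p}{1-q}\,Q_0\le Q_1\le\frac pq\,Q_0.
\tag{7}
$$

On both inputs, the full message is obtained from $\Omega$ by the same randomized map. This map draws $h_2$ uniformly subject to the tags of $X^b$ and encodes the other buckets, on which $X_0$ and $X_1$ agree. It preserves (7) and does not increase total variation distance.

For an excluded $h_1$, let both idealized messages be one fixed symbol. Then $\mu_0$ and $\mu_1$ are each within $2\eta$ of a pair of laws satisfying (7). Both $p/q$ and $(1-q)/(1-p)$ are at most $2^\lambda$. For every event $O$, we obtain

$$
\mu_1(O)\le\frac pq\,\mu_0(O)+2^{\lambda+2}\eta,\qquad
\mu_0(O)\le\frac{1-q}{1-p}\,\mu_1(O)+2^{\lambda+2}\eta.
$$

This gives unbounded DP. For a substitution of $x$ by $x'$, apply the first inequality to $X_0\cup\{x\}$ and the second to $X_0\cup\{x'\}$. The resulting factor is $e^{\epsilon_x'}$. In both cases the additive term is at most $2^{2\lambda+3}\eta\le2^{-\lambda}$. ∎

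### G. Proof of Theorem 12

Fix an $m$-element set $Y_*$ and $n$ disjoint blocks of size $K$ outside it. Let $X$ contain one uniform element $X_i$ from each block, independently. For $y$ in a block, form $Y_y$ by substituting $y$ for a fixed element of $Y_*$.

Let $T$ consist of the shared randomness and the transcript. By the rectangle property of protocols,

$$
\Pr[T=s\mid X,Y]=\alpha(s,X)\,\gamma(s,Y)
$$

for some nonnegative $\alpha,\gamma$. Given $T$ and $Y$, the receiver's coins are independent of $X$. On input $Y_y$, it therefore outputs $y$ with a probability $\phi_y(T)$ that does not depend on $X$. Write

$$
\bar\alpha=\mathbb E\,\alpha(\cdot,X),\qquad \alpha_y=\mathbb E[\alpha(\cdot,X)\mid y\in X],
$$

$$
\gamma_*=\gamma(\cdot,Y_*),\qquad \gamma_y=\gamma(\cdot,Y_y),\qquad \gamma_y'=\min\{\gamma_y,e^{\epsilon_y}\gamma_*\}.
$$

Applying DP to the event $\{\gamma_y>e^{\epsilon_y}\gamma_*\}$ gives, for every $X$,

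$$
\sum_s\alpha(s,X)\big(\gamma_y(s)-\gamma_y'(s)\big)\le\delta_y.
\tag{8}
$$

Let $\psi(a,b)=a\log(a/b)-(a-b)\log e$. This function is nonnegative and homogeneous, and it is subadditive by the log-sum inequality. Consequently

$$
e^{\epsilon_y}\,\mathrm{KL}(\alpha_y\gamma_*\,\|\,\bar\alpha\gamma_*)
=\sum_se^{\epsilon_y}\gamma_*\,\psi(\alpha_y,\bar\alpha)
\ge\sum_s\gamma_y'\,\psi(\alpha_y,\bar\alpha)
\ge\psi(a_1,b_1)+\psi(a_0,b_0).
$$

Here $a_1=\sum_s\alpha_y\gamma_y'\phi_y$ and $b_1=\sum_s\bar\alpha\gamma_y'\phi_y$, and $a_0,b_0$ are the same sums with $1-\phi_y$ in place of $\phi_y$.

Put $p'=p-\delta_y$ and $q'=q+\delta_y+1/K$. Accuracy, (8) and $\Pr[y\in X]=1/K$ give

$$
a_1\ge p'>q'\ge b_1,\qquad a_0\le1-p'<1-q'\le b_0.
$$

The partial derivatives of $\psi$ are $\log(a/b)$ and $(1-a/b)\log e$, so $\psi$ increases as its arguments move apart. Thus

$$
\psi(a_1,b_1)+\psi(a_0,b_0)\ge\psi(p',q')+\psi(1-p',1-q')=D(p'\|q').
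$$

Now run the protocol on $Y_*$. The mutual information $\mathrm I(X_i;T)$ is the average of $\mathrm{KL}(\alpha_y\gamma_*\|\bar\alpha\gamma_*)$ over $y$ in block $i$. Since the $X_i$ are independent,

$$
\mathrm I(X;T)\ge\sum_i\mathrm I(X_i;T)\ge e^{-\epsilon_y}nD(p'\|q').
$$

The shared randomness is independent of $X$. Hence $\mathrm I(X;T)$ is at most the entropy of the transcript given that randomness, which is at most the transcript's expected length. ∎

### H. Proof of Proposition 13

Let $P_X$ be the law of $T$, as defined in Appendix G. It does not depend on $Y$. Let $\phi_y(T)$ be the probability of outputting $y$ on input $\{y\}$. For $|X|<n$ and $y\notin X$, accuracy and pure DP give

$$
p\le\mathbb E_{X\cup\{y\}}\phi_y\le\tfrac pq\,\mathbb E_X\phi_y\le p,\qquad
p\le\mathbb E_X(1-\phi_y)\le\tfrac pq\,\mathbb E_{X\cup\{y\}}(1-\phi_y)\le p.
$$

All these inequalities are therefore equalities. It follows that $P_{X\cup\{y\}}=\Lambda_yP_X$ pointwise, where $\Lambda_y=p/q$ if $\phi_y>0$ and $\Lambda_y=q/p$ otherwise. By induction, $P_X=P_\emptyset\prod_{x\in X}\Lambda_x$.

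Fix a value of the shared randomness. Its probability does not depend on $X$. Under $P_\emptyset$ conditioned on this value, we thus have $\mathbb E\prod_{x\in X}\Lambda_x=1$ whenever $|X|\le n$. Each $\Lambda_x$ takes two values, so these identities say that the $\Lambda_x$ are $n$-wise independent with mean $1$.

We finish with the orthogonality argument of [19]. The functions $\prod_{x\in A}(\Lambda_x-1)$ with $|A|=\lfloor n/2\rfloor$ are nowhere zero and pairwise orthogonal. There are therefore at least $\binom{|\mathcal U|}{\lfloor n/2\rfloor}$ possible transcripts, and the bound follows because they are prefix-free. ∎
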